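# Fair Time-Sharing among Few Corner Points of a Polymatroid: A Logarithmic Law in the Rank-Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the capacity region of a system with $a$ users is a polymatroid, the fairest single corner point can be computed in polynomial time. So can a time-sharing among $a$ corner points that attains the max-min rate. This paper treats the range in between, for randomized algorithms that access the polymatroid only by querying its rank function. The algorithm may use $K$ corner points. It is compared with $\delta_k$, the largest minimum rate attainable with a fixed number $k\ge2$ of them. For $K=o(a)$ with $K=\Omega(a/\log a)$, any fixed $\varepsilon>0$, and large $a$, no algorithm with $e^{o(K)}$ queries can guarantee more than $(\frac{k}{k-1}+\varepsilon)\,\delta_k/\ln(a/K)$. In the same range, a randomized polynomial-time algorithm attains $(1-\varepsilon)\,\delta_k/\ln(a/K)$. For $K=o(a/\log a)$, polynomially many queries cannot guarantee any positive rate. With polynomially many queries, guaranteeing the full max-min rate requires $a-O(\log a)$ corner points, even when two would suffice. The hard instances are capacity regions of linear deterministic multiaccess channels.

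## I. Introduction

In a multiaccess channel with fixed independent inputs, the achievable rates form a polymatroid [2]. Each corner point of its sum-capacity facet is attained by one order of successive decoding. A single order can be very unfair, and time-sharing among several orders corrects this. Every additional order, however, brings its own time slot and its own set of code rates. It is therefore desirable to provide fairness with few orders.

Maddah-Ali, Mobasher, and Khandani [1] treat the two extreme cases. If only one corner point is allowed, they maximize the minimum rate by a greedy rule. If time-sharing is unrestricted, they compute the max-min fair point of the facet, which is Fujishige's lexicographically optimal base [3]. This point is a combination of at most $a$ corner points, where $a$ is the number of users. Some channels need all $a$ of them. On others, two corner points already attain the max-min rate. The question is whether the algorithms of [1] can be improved to take advantage of such channels.

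Exact versions of this question are known to be hard in related settings. It is NP-complete to decide whether a vector is the sum of two permutation vectors [4], and NP-hard to find a shortest Birkhoff–von Neumann decomposition [5]. In min-max-min robust optimization, choosing a fixed number of solutions is NP-hard, whereas choosing as many as the dimension reduces to linear optimization [6]. Kurtz [7] gives approximation guarantees for intermediate numbers of binary solutions. These guarantees, like approximate Carathéodory bounds [8], depend on the magnitudes of the data. In a polymatroid, the entries of a corner point can exceed the max-min rate by an arbitrary factor. To our knowledge, no earlier result determines what can be guaranteed for polymatroids when both extra corner points and a loss in rate are allowed.

This article studies that trade-off for algorithms that query the rank function. Fix $k\ge2$, let $\delta_k$ be the best minimum rate attainable with $k$ corner points, and allow the algorithm $K$ corner points. The main result concerns $K=o(a)$ with $K=\Omega(a/\log a)$. In this range, the best fraction of $\delta_k$ that polynomially many queries can guarantee lies asymptotically between

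$$
\frac{1}{\ln(a/K)}\qquad\text{and}\qquad\frac{k}{k-1}\cdot\frac{1}{\ln(a/K)} .
$$

The two bounds differ by a factor of at most two, and this factor tends to one as $k$ grows. The converse remains valid for $e^{o(K)}$ queries. It also implies that guaranteeing a constant fraction of $\delta_2$ requires either $\Omega(a)$ corner points or $2^{\Omega(a)}$ queries. Two further converses cover the ends of the range. With polynomially many queries, no positive rate can be guaranteed for $K=o(a/\log a)$, and the rate $\delta_2$ cannot be guaranteed unless $K\ge a-O(\log a)$.

The converses hide a random partition in a rank function, a device used for other submodular problems in [9], [10]. By itself, this device gives the threshold $a/\log a$. The logarithmic loss needs a new layered construction, in which the large rates go to only one user of each layer. The algorithm uses a sampling argument in the style of Karger, Klein, and Tarjan [11], and a covering analysis in the style of Wolsey [12].

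Section II describes the model. Section III proves the three converses. Section IV presents the algorithm and combines the bounds.

*Notation:* The set of users is $E=\{1,\dots,a\}$. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(u|S)$ for $f(S+u)-f(S)$. Vectors and matrices are in boldface, and $\mathbf x(S)=\sum_{u\in S}x_u$.

## II. Preliminaries

### A. Corner Points and Schedules

A *rank function* is a nondecreasing submodular function $f:2^E\to\mathbb R_+$ with $f(\emptyset)=0$. Its polymatroid is

$$
\mathcal B(f,E)=\{\mathbf x\ge0:\ \mathbf x(S)\le f(S)\ \text{ for all } S\subseteq E\}.
$$

A permutation $\pi$ of $E$ defines the corner point $\mathbf v(\pi)$ by

$$
v_{\pi(i)}(\pi)=f\big(\pi(i)\,\big|\,\{\pi(1),\dots,\pi(i-1)\}\big). \tag{1}
$$

By submodularity, moving a set of users to the front of $\pi$, in their existing order, decreases none of their rates.

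A *$K$-schedule* consists of at most $K$ permutations $\pi_i$ and coefficients $\lambda_i\ge0$ that sum to one. Its *minimum rate* is $\min_u\sum_i\lambda_iv_u(\pi_i)$. Let $\delta_K(f)$ be the largest minimum rate of a $K$-schedule. Let $\delta(f)$ be the max-min rate over all of $\mathcal B(f,E)$. Then

$$
\delta_1\le\delta_2\le\dots\le\delta_a=\delta .
$$

Both ends of this chain can be attained with polynomially many queries and arithmetic operations. For $\delta_1$, this is [1, Theorem 1].

For $\delta_a$, first compute the fair point $\mathbf x^*$ on the facet $\mathbf x(E)=f(E)$ by [1, Algorithm III]. Then apply Schrijver's algorithm [13] to $g(S)=f(S)-\mathbf x^*(S)$. It returns a convex combination $\mathbf y$ of at most $a$ vectors of the form (1) for $g$, such that the negative entries of $\mathbf y$ sum to $\min g$. Here $\min g=0=\mathbf y(E)$, so $\mathbf y=0$. The same permutations and coefficients therefore give $\mathbf x^*$.

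A *$(Q,K)$-algorithm* is a randomized algorithm that adaptively asks for at most $Q$ values of $f$ and outputs a $K$-schedule. Its other computation is unrestricted.

### B. Linear Multiaccess Channels

Consider the channel $\mathbf y=\sum_u\mathbf H_u\mathbf s_u$ over a prime field $\mathbb F_q$. For independent inputs, the mutual information between $\mathbf y$ and the inputs in $S$, given the other inputs, is at most $\operatorname{rank}[\mathbf H_u:u\in S]\cdot\log q$. Uniform inputs give equality for every $S$. The capacity region is thus the polymatroid of this function. We call $f$ *linear* if it arises in this way, up to a positive scale factor. The following standard fact covers all our examples.

**Lemma 1.** *Suppose that $f$ is obtained from functions $S\mapsto|S\cap T|$ by repeatedly taking sums and taking minima with nonnegative integers. Then $f$ is a linear rank function.*

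*Proof.* We first represent $f(S)$ as $\operatorname{rank}[\mathbf H_u:u\in S]$ over $\mathbb Q$. For $|S\cap T|$, use distinct unit vectors on $T$ and zero vectors elsewhere. For a sum, use block-diagonal matrices. For a minimum with $b$, multiply all the matrices on the left by one generic matrix with $b$ rows. Finally, clear denominators. The finitely many ranks involved are unchanged modulo a sufficiently large prime. ∎

## III. Limits on Time-Sharing with Few Corner Points

### A. A Hidden Partition

Let $k\ge2$ and $0<s<t$ be integers. Let $Y\subseteq E$, with $|Y|\ge t$, be divided into fixed groups of $k$ users. Independently in each group, assign the colors $1,\dots,k$ by a uniformly random bijection. Let $A_i$ be the set of users of color $i$, and define

$$
\varphi(S)=\min\Big\{t,\ \sum_{i=1}^k\min\{s,|S\cap A_i|\}\Big\},
\qquad
\bar\varphi(S)=\min\{t,|S\cap Y|\}. \tag{2}
$$

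On a set whose users in $Y$ all have one color, $\varphi$ is at most $s$. For suitable $s$ and $t$, it nevertheless agrees with $\bar\varphi$ on almost every set that an algorithm can find.

Call a set $T\subseteq Y$ with $|T|\le t$ *unbalanced* if it has more than $s$ users of some color. Let $p$ be the largest probability that a fixed such set is unbalanced. The number of users of a given color in $T$ is a sum of at most $t$ independent Bernoulli variables, one for each group that meets $T$. Its mean is at most $t/k$. Hence Hoeffding's inequality [14] gives

$$
p\le k\exp\!\big(-2(s-t/k)^2/t\big)\qquad\text{if } s\ge t/k. \tag{3}
$$

If $s=t-1$, an unbalanced set consists of $t$ users of one color, necessarily from distinct groups. Thus

$$
p\le k^{1-t}\qquad\text{if } s=t-1. \tag{4}
$$

**Lemma 2.** *Let $f(S)=F(S,\varphi(S))$ and $\bar f(S)=F(S,\bar\varphi(S))$ be rank functions, where $F$ does not depend on the coloring. For every $(Q,K)$-algorithm there is a coloring such that, on input $f$, the minimum rate of the output exceeds $\delta_K(\bar f)$ with probability at most $(Q+K)p$.*

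*Proof.* Fix the random choices of the algorithm and run it on $\bar f$. To each query $S$, associate a subset of $S\cap Y$ of size $\bar\varphi(S)$. To each output permutation, associate its first $t$ users from $Y$. These sets do not depend on the coloring. With probability at least $1-(Q+K)p$, none of them is unbalanced. Assume this event.

For an associated set $T$, every $T'\subseteq T$ satisfies $\varphi(T')=|T'|$. Moreover, $\varphi$ is nondecreasing and $\varphi\le\bar\varphi$. It follows that $\varphi(S)=\bar\varphi(S)$ for every query $S$. The same holds for every prefix $S$ of an output permutation, because $S\cap Y$ either is contained in the associated set or contains it.

Consequently, the run on $f$ has the same answers and the same output as the run on $\bar f$. The output also has the same rates under both functions, so its minimum rate is at most $\delta_K(\bar f)$. Averaging over the random choices of the algorithm, and then selecting a coloring, completes the proof. ∎

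### B. The Logarithmic Loss

Let $c$ and $L$ be positive integers. Assume that $m=c(t-s)$ is divisible by $k$ and that $t\le Lm<a$. Let $Y$ be the union of disjoint *layers* $Y_1,\dots,Y_L$, each consisting of $m/k$ groups. Write $Y_{<j}=Y_1\cup\dots\cup Y_{j-1}$, and define

$$
f_j(S)=\min\big\{ct,\ c\,\varphi(S)+k|S\cap Y_j|+ct\,|S\cap Y_{<j}|\big\},
\qquad
f(S)=|S\setminus Y|+\sum_{j=1}^Lf_j(S). \tag{5}
$$

Define $\bar f_j$ and $\bar f$ in the same way with $\bar\varphi$ in place of $\varphi$. By Lemma 1, $f$ and $\bar f$ are linear.

The construction works as follows. A user of layer $\ell$ saturates every term with index larger than $\ell$. This may give it a large rate, but only the first user of the layer can benefit. If the layers are much larger than $K$, most users of layer $\ell$ must therefore be served by the first $\ell$ terms. Under $\bar f$, all terms are saturated after $t$ users of $Y$, so the layers compete for these $t$ positions. Under $f$, a single color can pass through all the layers in one permutation.

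**Lemma 3.** *The functions in (5) have the following properties.*

(I) *For every coloring, $\delta_k(f)=\delta(f)=1$.*

(II) *In a corner point of $\bar f$, only the first $t$ users of $Y$ can have a positive rate among the users of $Y$.*

(III) *If $m>K$, then*

$$
\delta_K(\bar f)\le\frac{t(c+k)}{(m-K)\ln(L+1)} . \tag{6}
$$

*Proof.*

**Part (I):** For each color $i$, take a permutation that begins with

$$
A_i\cap Y_L,\quad A_i\cap Y_{L-1},\quad\dots,\quad A_i\cap Y_1 .
$$

Let $u\in A_i\cap Y_j$, and let $S$ be the prefix ending at $u$. Then $\varphi(S)\le s$, $k|S\cap Y_j|\le m$, and $S\cap Y_{<j}=\emptyset$. The second argument of the minimum in $f_j(S)$ is therefore at most $cs+m=ct$. No truncation occurs, so $u$ receives at least $k$ from $f_j$.

Equal time-sharing among these $k$ permutations gives every user of $Y$ a rate of at least one. There is at least one user outside $Y$, and each such user has rate exactly one in every corner point. This proves (I).

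**Part (II):** Once a prefix contains $t$ users of $Y$, we have $c\bar\varphi=ct$, and every $\bar f_j$ is at its maximum.

**Part (III):** Fix a $K$-schedule for $\bar f$ with minimum rate $\rho$. Let $U_\ell$ be the set of users of $Y_\ell$ that are not the first user of $Y_\ell$ in any of its permutations. Then $|U_\ell|\ge m-K$.

Consider one corner point $\mathbf v$ of the schedule and a user $u\in U_\ell$. Another user of $Y_\ell$ precedes $u$, so $u$ receives nothing from $\bar f_j$ for $j>\ell$. It receives at most $c$ from each $\bar f_j$ with $j<\ell$, and at most $c+k$ from $\bar f_\ell$. Hence $v_u/\ell\le c+k$. Together with (II), this gives

$$
\sum_{\ell=1}^L\frac{\mathbf v(U_\ell)}{\ell}\le t(c+k).
$$

Averaging over the schedule yields $\rho\,(m-K)\sum_{\ell=1}^L1/\ell\le t(c+k)$, which implies (6). ∎

**Theorem 1.** *For every integer $k\ge2$ and every $\varepsilon>0$ there is a constant $\Gamma$ with the following property. Let $a>\Gamma K$. For every $(Q,K)$-algorithm there is a linear rank function on $a$ users, with $\delta_k=\delta=1$, on which the minimum rate of the output exceeds*

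$$
\Big(\frac{k}{k-1}+\varepsilon\Big)\frac{1}{\ln\big(a/(\Gamma K)\big)}
$$

*with probability at most $k(Q+K)e^{-K/\Gamma}$.*

*Proof.* For an integer $g\ge2$, set

$$
c=kg,\qquad t=kgK,\qquad s=(g+1)K,\qquad\Gamma=k^2g^2 .
$$

Then $m=kg\big((k-1)g-1\big)K$ is divisible by $k$, and $t\le m\le\Gamma K<a$. Take $L=\lfloor(a-1)/m\rfloor\ge1$, so that $L+1\ge a/m\ge a/(\Gamma K)$. We have

$$
\frac{t(c+k)}{m-K}=\frac{k^2g(g+1)}{kg\big((k-1)g-1\big)-1},
$$

which tends to $k/(k-1)$ as $g\to\infty$. Choose $g$, depending only on $k$ and $\varepsilon$, so that this ratio is at most $k/(k-1)+\varepsilon$. By (6), $\delta_K(\bar f)$ is at most the rate in the statement.

Since $s-t/k=K$, inequality (3) gives $p\le ke^{-2K/(kg)}\le ke^{-K/\Gamma}$. Lemma 2 and Lemma 3(I) complete the proof. ∎

**Remark.** Take $k=2$ and $\varepsilon=1$. Given $\rho>0$, choose $0<\kappa<1/\Gamma$ with $3/\ln(1/(\Gamma\kappa))<\rho$, and apply the theorem with $K=\lfloor\kappa a\rfloor$. An algorithm that uses at most $\kappa a$ corner points, and attains $\rho\,\delta_2$ with constant probability on every input, must then make $2^{\Omega(a)}$ queries.

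### C. The Two Ends of the Range

When $K$ is small, a single layer is enough to leave some user with no rate at all.

**Theorem 2.** *Let $2\le k\le K$ and $a>3K$. For every $(Q,K)$-algorithm there is a linear rank function on $a$ users, with $\delta_k=\delta=1$, on which the minimum rate of the output is positive with probability at most $(Q+K)k^{3-a/K}$.*

*Proof.* In (5), take

$$
L=1,\qquad c=m=k\lfloor(a-1)/k\rfloor,\qquad t=\lfloor(m-1)/K\rfloor,\qquad s=t-1 .
$$

Since $m\ge a-K$, we have $t\ge m/K-1\ge a/K-2>1$. Since $Kt<m$, Lemma 3(II) gives $\delta_K(\bar f)=0$. The result follows from (4), Lemma 2, and Lemma 3(I). ∎

When $K$ is close to $a$, a loss proportional to $(a-K)/a$ remains.

**Theorem 3.** *Let $a/2\le K\le a-50$ and $n=\lfloor(a-K-2)/48\rfloor$. For every $(Q,K)$-algorithm there is a linear rank function on $a$ users, with $\delta_2=\delta=1$, on which the minimum rate of the output exceeds $1-\frac{6n}{7a}$ with probability at most $2(Q+K)e^{-n/6}$.*

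*Proof.* Use (2) with $k=2$, $s=2n$, $t=3n$, and $|Y|=m=48n$. Divide $E\setminus Y$ into a single user $u_0$ and a set $Z$. Then $|Z|>K$ and $|Z|\ge m$. Put $\alpha=m/(4|Z|)$, so that $12n/a\le\alpha\le1/4$. Define

$$
\begin{aligned}
f(S)={}&\min\{m,\ 2|S\cap Y|+m|S\cap Z|\}+(1-\alpha)|S\cap Z|\\
&+\alpha\sum_{z\in Z}\min\{3,\ \varphi(S)/n+|S\cap\{z\}|\}+|S\cap\{u_0\}| .
\end{aligned}
$$

Define $\bar f$ by replacing $\varphi$ with $\bar\varphi$. After multiplication by $|Z|$, both functions have the form required in Lemma 1.

For $i=1,2$, take a permutation that begins with $A_i$ and continues with $Z$. Each user of $A_i$ receives $2$ from the first term. Each user of $Z$ receives $1$ from the second and third terms together, because $\varphi/n\le2$ at its position. User $u_0$ always has rate one. Hence $\delta_2(f)=\delta(f)=1$.

Now fix a $K$-schedule for $\bar f$ with minimum rate $\rho$. Since $|Z|>K$, some $z\in Z$ is never the first user of $Z$. This user receives nothing from the first term. In any corner point, the third term contributes at most $3\alpha|Z|=3m/4$ to the users of $Y$. There are two kinds of corner points.

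**Case 1.** *Fewer than $t$ users of $Y$ precede $z$.* The first term contributes at most $2t=m/8$ to $Y$. Thus $\mathbf v(Y)\le7m/8$ and $v_z\le1$.

**Case 2.** *At least $t$ users of $Y$ precede $z$.* The third term is saturated before $z$. Thus $\mathbf v(Y)\le7m/4$ and $v_z=1-\alpha$.

If $\theta$ is the total coefficient of the corner points in Case 2, then

$$
\rho\le\tfrac78(1+\theta)\qquad\text{and}\qquad\rho\le1-\alpha\theta .
$$

For $\theta\le1/14$, the first inequality gives $\rho\le15/16\le1-\alpha/14$. For $\theta>1/14$, the second gives $\rho\le1-\alpha/14$. Therefore $\delta_K(\bar f)\le1-6n/(7a)$. By (3), $p\le2e^{-n/6}$, and Lemma 2 applies. ∎

## IV. Attaining the Logarithmic Bound

Throughout this section, $f$ is an arbitrary rank function, and $k\ge2$ and $0<\varepsilon<1/4$ are fixed. We first assume that a target rate $\tau$ with $0<\tau\le\delta_k(f)$ is given. This assumption is removed in Subsection C.

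### A. A Corner Point with Well-Spread Rates

Let $W\subseteq E$ be a nonempty set of $w$ users who still need service. Placing $W$ first gives these users a total rate of at least $w\tau$, but a single user may receive almost all of it. We need a corner point whose total over $W$ remains close to $w\tau$ after each rate is capped. The next lemma shows that one exists.

**Lemma 4.** *There is an ordering $z_1,\dots,z_w$ of $W$ whose increments $y_i=f(z_i|\{z_1,\dots,z_{i-1}\})$ satisfy*

$$
\sum_{i=1}^w\min\{y_i,k\tau/\varepsilon\}\ge(1-\varepsilon)w\tau . \tag{7}
$$

*Proof.* Take an optimal $k$-schedule with corner points $\mathbf v^1,\dots,\mathbf v^k$ and coefficients $\lambda_1,\dots,\lambda_k$, allowing zero coefficients. The numbers $\mu_j=(1-\varepsilon)\lambda_j+\varepsilon/k$ sum to one. For every user $u$,

$$
\sum_j\mu_j\min\{v^j_u,k\tau/\varepsilon\}\ge(1-\varepsilon)\tau .
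$$

Indeed, if some $v_u^j$ exceeds $k\tau/\varepsilon$, that term alone is at least $\tau$. Otherwise the sum is at least $(1-\varepsilon)\sum_j\lambda_jv^j_u$.

Sum over $u\in W$ and select the index $j$ with the largest capped total. Restricting its permutation to $W$ decreases no rate in $W$, which gives (7). ∎

This ordering is not known to the algorithm. We show that, with a larger cap, a substitute can be found from a small random sample. Let

$$
d=\lceil\varepsilon^2w/k\rceil,\qquad 1\le r\le d,\qquad C=w\tau/r, \tag{8}
$$

where $r$ is an integer parameter.

Call $S\subseteq W$ *closed* if $f(u|S)>C$ for all $u\in W\setminus S$. For $J\subseteq W$, form $\operatorname{cl}(J)$ by starting from $J$ and adding users of $W$ with increment at most $C$ for as long as possible. By submodularity, this process never leaves a closed superset of $J$. Hence $\operatorname{cl}(J)$ is the smallest closed superset of $J$. In particular, $\operatorname{cl}(\operatorname{cl}(J)+h)=\operatorname{cl}(J+h)$. A closure costs $O(w^2)$ queries.

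A *chain* is a sequence $h_1,\dots,h_\ell$ in $W$, with $\ell\ge0$, such that $h_j\notin S_{j-1}$ for all $j$, where $S_j=\operatorname{cl}(\{h_1,\dots,h_j\})$. A chain defines a permutation as follows. List $S_0$ in the order in which it is built. For $j=1,\dots,\ell$, list $h_j$ and then the users added in closing $S_{j-1}+h_j$. Finally, list the rest of $E$.

In the resulting corner point, each $h_j$ has rate above $C$, and every other user of $S_\ell$ has rate at most $C$. We define the *gain* of the chain as

$$
G=\sum_{u\in S_\ell}\min\{v_u,C\}=\ell C+f(S_\ell)-\sum_{j=1}^\ell f(h_j|S_{j-1}). \tag{9}
$$

**Algorithm I**

1. Form $R$ by including each user of $W$ independently with probability $r/d$.
2. Set $V(\emptyset)=f(\operatorname{cl}(\emptyset))$. For the sets $J\subseteq R$ with $1\le|J|\le r$, in order of size, compute
$$
V(J)=\max_{h\in J,\ h\notin\operatorname{cl}(J-h)}\Big[V(J-h)+C+f(\operatorname{cl}(J))-f(\operatorname{cl}(J-h)+h)\Big].
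$$
An empty maximum is $-\infty$.
3. If some $V(J)\ge(1-2\varepsilon)w\tau$, return the corner point of a corresponding chain. Otherwise, repeat from Step 1.

By induction, $V(J)$ is the largest gain of a chain whose set of elements is $J$.

**Lemma 5.** *Algorithm I returns a corner point with*

$$
\sum_{u\in W}\min\{v_u,C\}\ge(1-2\varepsilon)w\tau. \tag{10}
$$

*Its expected number of queries and arithmetic operations is at most $(ek/\varepsilon^2)^r\,a^{O(1)}$.*

*Proof.* Inequality (10) follows from Step 3. We show that each attempt succeeds with probability at least $1/2$.

For the analysis only, scan the ordering $z_1,\dots,z_w$ of Lemma 4, starting with the empty chain. If $z_i$ belongs to the closure of the current chain, move on. Otherwise, call $z_i$ a *trial*: append it to the chain if $z_i\in R$, and *skip* it if not. Stop when the chain has length $r$ or the ordering is exhausted.

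Whether $z_i$ is a trial depends only on the membership of earlier users in $R$. The trials therefore succeed independently with probability $r/d$. If fewer than $d$ trials occur, extend the sequence with fictitious independent ones. A binomial variable with an integer mean has that mean as its median [15]. So, with probability at least $1/2$, the first $d$ trials include at least $r$ successes. On this event, one of two cases occurs.

**Case 1.** *The chain reaches length $r$.* Then $G\ge rC=w\tau$.

**Case 2.** *The ordering is exhausted after at most $d-1$ trials.* Let $h_1,\dots,h_\ell$ be the final chain. Let $P$ be the set of users of $W$ that were not skipped, and put $P_i=P\cap\{z_1,\dots,z_i\}$. Then $P\subseteq S_\ell$.

If $z_i=h_j$, then $P_{i-1}\subseteq S_{j-1}$, so $f(z_i|P_{i-1})\ge f(h_j|S_{j-1})$. If $z_i$ is not a trial, then $f(z_i|P_{i-1})\ge y_i$. Consequently,

$$
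f(S_\ell)\ge f(P)=\sum_{z_i\in P}f(z_i|P_{i-1})\ge\sum_{j=1}^\ell f(h_j|S_{j-1})+\sum_{z_i\text{ not a trial}}y_i .
$$

Using (7), (8), and (9), we obtain

$$
G\ge\sum_{z_i\text{ not a trial}}y_i\ge(1-\varepsilon)w\tau-(d-1)\frac{k\tau}{\varepsilon}\ge(1-2\varepsilon)w\tau .
$$

In both cases the chain lies in $R$ and has length at most $r$, so the attempt succeeds.

Since $wr/d\le kr/\varepsilon^2$, the expected number of sets $J$ in one attempt is

$$
\sum_{j=0}^r\binom wj\Big(\frac rd\Big)^j\le\Big(\frac{k}{\varepsilon^2}\Big)^r\sum_{j=0}^r\frac{r^j}{j!}\le\Big(\frac{ek}{\varepsilon^2}\Big)^r .
$$

Each set has polynomial cost. The attempts are independent, and attempt $i$ is made with probability at most $2^{1-i}$. The total expected cost is thus at most twice that of one attempt. ∎

### B. Construction of the Schedule

We call Algorithm I repeatedly and remove users once they are served. When at most $K/2$ users remain, we can afford one corner point for each of them. Assume that

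$$
\frac{16k}{\varepsilon^3}\ln\frac{9a}{\varepsilon K}\le K\le a . \tag{11}
$$

**Algorithm II**

1. Set $W=E$, $r_0=\lceil10a/(\varepsilon K)\rceil$, and $b_u=0$ for every user $u$.
2. While $|W|>K/2$, perform the following round.
   - Run Algorithm I on $W$ with $r=\min\{r_0,d\}$, where $w=|W|$ and $d$, $C$ are given by (8).
   - Give the resulting corner point $\mathbf v$ the duration $\lambda=\varepsilon r/w$.
   - Add $\lambda\min\{v_u,C\}/\tau$ to $b_u$ for each $u\in W$, and remove the users with $b_u\ge1$ from $W$.
3. If $W\ne\emptyset$, compute a max-min optimal $|W|$-schedule for the restriction of $f$ to $W$, as in Section II-A. Append $E\setminus W$ to each of its permutations. Add these corner points, using their coefficients as durations.
4. Divide all durations by their sum $\Lambda$.

**Lemma 6.** *Under (11), Algorithm II outputs a $K$-schedule with minimum rate at least*

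$$
\frac{(1-3\varepsilon)\tau}{\ln(9a/(\varepsilon K))}.
$$

*Its expected cost is at most $(ek/\varepsilon^2)^{r_0}a^{O(1)}$.*

*Proof.* Before normalization, every removed user has accumulated at least $\tau$. Every remaining user receives at least $\tau$ in Step 3, because the restriction of $f$ to $W$ has max-min rate at least $\delta(f)\ge\tau$. The final minimum rate is therefore at least $\tau/\Lambda$.

To bound $\Lambda$, consider

$$
\Phi=\sum_{u\in W}(1+\varepsilon-b_u).
$$

At the start of each round, $\varepsilon w<\Phi\le(1+\varepsilon)w$. A round increases each $b_u$ by at most $\lambda C/\tau=\varepsilon$, so the terms of the removed users are nonnegative. By (10), the round decreases $\Phi$ by at least

$$
(1-2\varepsilon)w\lambda\ge(1-3\varepsilon)\lambda\Phi. \tag{12}
$$

It thus multiplies $\Phi$ by at most $e^{-(1-3\varepsilon)\lambda}$.

Initially $\Phi=(1+\varepsilon)a$, and before the last round $\Phi>\varepsilon K/2$. The last round has duration at most $\varepsilon$, and Step 3 has duration at most one. Hence

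$$
\Lambda\le\frac{1}{1-3\varepsilon}\ln\frac{2(1+\varepsilon)a}{\varepsilon K}+\varepsilon+1
\le\frac{1}{1-3\varepsilon}\ln\frac{9a}{\varepsilon K}, \tag{13}
$$

where we used $2(1+\varepsilon)e^{1+\varepsilon}<9$. This proves the rate bound.

It remains to count the corner points. By (12), a round with $r=r_0$ decreases $\Phi$ by at least $(1-2\varepsilon)\varepsilon r_0\ge5a/K$. Since $\Phi\le5a/4$ initially, there are at most $K/4$ such rounds.

Every other round has $r=d$, and so has duration at least $\varepsilon^3/k$. By (11) and (13), there are at most $k\Lambda/\varepsilon^3\le K/4$ of these. Step 3 adds at most $K/2$ corner points, so the total is at most $K$. The cost bound follows from Lemma 5. ∎

### C. The Trade-off between Rate and Number of Corner Points

The value of $\delta_k$ is not known in advance, but a rough estimate is enough to find a suitable target.

**Theorem 4.** *Fix $k\ge2$ and $0<\varepsilon<1/4$, and let $K$ satisfy (11). There is a randomized algorithm that, for every rank function $f$, outputs with probability at least $2/3$ a $K$-schedule with minimum rate at least*

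$$
\frac{(1-4\varepsilon)\,\delta_k(f)}{\ln(9a/(\varepsilon K))}.
$$

*It uses $2^{O(a/K)}a^{O(1)}$ queries and arithmetic operations, where the implied constants depend only on $k$ and $\varepsilon$.*

*Proof.* Divide $E$ into $\lfloor K/k\rfloor$ blocks of size at most $\lceil2ka/K\rceil$. In each block, examine all partitions into at most $k$ parts. For each part, compute the max-min corner point of the restriction of $f$ by [1, Theorem 1]. Keep the partition whose smallest rate is largest. Let $\theta$ be the smallest rate in the kept partitions over all blocks. This step costs $2^{O(a/K)}a^{O(1)}$.

Every user has rate at least $\delta_k$ in some corner point of an optimal $k$-schedule. Partitioning each block according to such a choice shows that $\theta\ge\delta_k$.

There are at most $K$ kept parts. For each part, take a permutation that begins with it in its optimal order. Equal time-sharing among these permutations has minimum rate at least $\theta/K$. If $\delta_k\le\theta/K$, this schedule already meets the claim.

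Otherwise, one of the targets

$$
\tau_j=\theta(1-\varepsilon)^j,\qquad0\le j\le\lceil\varepsilon^{-1}\ln K\rceil,
$$

lies in $[(1-\varepsilon)\delta_k,\delta_k]$. Provided that $\theta>0$, run Algorithm II for every target, and abort a run when its cost exceeds three times the bound of Lemma 6. By Markov's inequality, the run with the suitable target finishes with probability at least $2/3$.

Evaluate all the $K$-schedules obtained, including the equal time-sharing above, and return the best. Lemma 6 and the inequality $(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon$ give the claim. ∎

**Corollary 1.** *Fix $k\ge2$ and $\varepsilon>0$. Let $a\to\infty$, with $k\le K=K(a)\le a$.*

(I) *Suppose that $K=o(a/\log a)$. Every algorithm with polynomially many queries has an input with $\delta_k=\delta>0$ on which its minimum rate is zero with probability $1-o(1)$.*

(II) *Suppose that $K=o(a)$ and $K=\Omega(a/\log a)$. For large $a$, a randomized polynomial-time algorithm attains $(1-\varepsilon)\delta_k/\ln(a/K)$ with probability at least $2/3$ on every input. Every algorithm with $e^{o(K)}$ queries has an input with $\delta_k=\delta>0$ on which it exceeds $(\frac{k}{k-1}+\varepsilon)\delta_k/\ln(a/K)$ with probability $o(1)$.*

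(III) *Suppose that an algorithm with polynomially many queries attains $\delta$ with probability at least $2/3$ on every input with $\delta_2=\delta$. Then $K\ge a-O(\log a)$.*

*Proof.* Part (I) follows from Theorem 2.

For Part (II), apply Theorems 1 and 4 with a smaller $\varepsilon$. Condition (11) holds for large $a$, and $2^{O(a/K)}$ is polynomial in $a$. Since $a/K\to\infty$, the constants inside the logarithms are asymptotically negligible.

Part (III) follows from Theorem 3. If $K<a/2$, regard the output as an $\lceil a/2\rceil$-schedule. ∎

## V. Conclusion

We examined how far the fairness algorithms of [1] extend between one corner point and $a$ corner points, when the polymatroid is accessed through rank queries. Even if two corner points attain the max-min rate, an algorithm with polynomially many queries needs $\Omega(a/\log a)$ corner points to guarantee a positive rate. It needs $\Omega(a)$ to guarantee a constant fraction of that rate, and $a-O(\log a)$ to guarantee all of it. For fixed $k\ge2$ and $K=o(a)$ with $K=\Omega(a/\log a)$, the best guarantee is of order $\delta_k/\ln(a/K)$.

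The leading constant is located between $1$ and $k/(k-1)$, and its exact value remains open. The converses concern the query model. They do not cover algorithms that read the channel matrices, nor do they establish hardness for Gaussian channels at finite signal-to-noise ratio.
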